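# GLOBAL SUM ON NETWORKS OF DIAMETER TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Faber proved that on a network of diameter 2, where each directed edge carries one number per step, two steps suffice for every processor to learn the sum of all the initial values. We give a simpler proof that uses only addition. Separately, we show that the theorem does not extend to diameter 3, even for directed Cayley graphs, when algorithms are deterministic and messages are at most a fixed constant times the length needed to store the sum.*

A network is a finite directed graph $G$ with vertices numbered $1,\dots,n$. The graph is known in advance, and vertex $j$ is a processor holding a value $x_j$. In one step, a number may be sent along every edge, and different edges may carry different numbers. Processors remember what they receive and may compute freely with it. Algorithms are deterministic and must give exact answers.

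To rule out packing many values into one number, a message may be only about as long as the largest possible sum. For values in $\{0,\dots,M-1\}$, we take this to mean at most $C\log_2(nM)$ bits, where the constant $C\ge1$ does not depend on the graph. A message has $B$ bits if there are at most $2^B$ possibilities for it.

**Problem A.** *On which graphs can every processor learn $x_1+\dots+x_n$ in $D$ steps, where $D$ is the diameter?*

Fewer than $D$ steps never suffice, since information travels one edge per step. Faber [1] calls the graphs in Problem A *sum optimal* and conjectures that all vertex transitive directed graphs are among them. After recalling an eigenvalue bound from [2; Theorem 5.1] and treating products, he reaches his main theorem: every graph of diameter 2 is sum optimal [1; Theorem 6 and Corollary 7]. His proof counts the paths of length 2 from $j$ to $k$, sends an equal fraction of $x_j$ along each, and rearranges a double sum to check that the fractions recombine. There is no need to split the values.

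**Theorem 1.** *Let $G$ be any directed graph. For each vertex $k$, fix a set $X_k$ of vertices from which $k$ can be reached along at most two edges. Then in two steps every $k$ can learn $\sum_{j\in X_k}x_j$, and each number sent is the sum of a subset of the initial values.*

**Proof.** On step 1, every vertex sends its value along all its outgoing edges. Each $x_j$ with $j\in X_k$ is now held by at least one vertex among $k$ and its in-neighbors; make the lowest-numbered one responsible for delivering $x_j$ to $k$. On step 2, each in-neighbor of $k$ sends $k$ the sum of the values it must deliver to $k$. Vertex $k$ adds these messages to its own share, which counts each $x_j$ with $j\in X_k$ exactly once. ∎

Taking $X_k=\{j: d(j,k)=2\}$ gives [1; Theorem 6].

**Corollary 2 (Faber).** *Every directed graph of diameter 2 is sum optimal.*

**Proof.** Take each $X_k$ to be the whole vertex set. ∎

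Discussion. The first step is Faber's. The change is to deliver each value whole along one route. This removes the path counts, the division, the double sum, and the separate treatment of distances 0 and 1. It also makes the limit on message length automatic, since every message lies in $\{0,\dots,n(M-1)\}$. Fractional messages would need a further argument about denominators or rounding. The same proof works for any commutative and associative operation, such as maximum or addition modulo 2, if empty sums are simply not sent.

Adding along a shortest-path tree is a standard device, used in [1] to obtain the bound $2D$. Theorem 1 says that $n$ such trees of depth at most 2, one for each destination, can be run together. On step 1, all trees that use an edge need it to carry the same number. On step 2, an edge into $k$ serves only the tree of $k$. The freedom to form different sums for different destinations matters. Hendrickx, Jungers, Olshevsky and Vankeerberghen [3; Proposition 2] found a graph of diameter 2 on which two steps fail if each processor keeps just one linearly updated number.

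Faber ends [1] by noting that he does not see an extension to diameter 3. The rest of this note, which is independent of the proof above, shows that there is none. Our argument builds on the three-source network of Ramamoorthy and Langberg [4; Section V], who set inputs to zero to show that messages on bottleneck edges must reveal partial sums. Further sum-networks are studied in [5] and [6]. The idea of using all subsets of a $t$-element set to force a ratio of order $2^t/t$ comes from Csirmaz's bound for secret sharing [7]. We place an obstruction of this kind inside a Cayley graph of diameter 3.

**Theorem 3.** *For each $t\ge2$ there is a finite directed Cayley graph of diameter 3 with the following property. If a deterministic algorithm with $B$-bit messages computes the global sum in three steps for all values in $\{0,\dots,M-1\}$, then*

$$B\ \ge\ \frac{2^t-1}{t}\,\log_2 M .$$

**Proof.** Let $p$ range over $P=\{1,\dots,t\}$, and let $S,T$ range over the nonempty subsets of $P$. Let $H$ be the acyclic graph with vertices $u_S,a_p,b_p,k_T$ and edges

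$$u_S\to a_p\quad(p\in S),\qquad a_p\to b_p,\qquad b_p\to k_T\quad(p\in T).$$

Regard the vertices of $H$ as the generators of a free group. It has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most 8 equals the identity $e$, by the following classical construction. Right multiplication by a generator is a partial injection on the finite set of reduced words of length at most 8. Extend each such injection to a permutation, and let these permutations generate $\Gamma$. A reduced word $w$ of length at most 8 then sends the empty word to $w$.

In $\Gamma$, put

$$\Delta=\{v^{-1}w: v\to w \text{ in } H\},\qquad F=\{u_S^{-1}k_T: S\cap T\ne\emptyset\},\qquad E=\Gamma\setminus F.$$

Let $G$ be the Cayley graph of $\Gamma\times\mathbb Z_5$ with an edge $\gamma\to\gamma\delta$ for each $\delta$ in

$$(\Delta\times\{0\})\ \cup\ \{(e,1)\}\ \cup\ (E\times\{3\}).$$

Identifying $v$ with $(v,0)$ makes $H$ an induced subgraph of $G$, by the choice of $\Gamma$.

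*The diameter is at most 3.* Every $g\in\Gamma$ can be written as $hh'$ with $h\in E$ and $h'\in\Delta\cup\{e\}\subseteq E$. For $g\in E$, take $h'=e$. For $g\in F$, use $u_S^{-1}k_T=(u_S^{-1}b_p)(b_p^{-1}k_T)$ with $p\in T$. Hence

$$(g,3)=(h,3)(h',0)\qquad\text{and}\qquad (g,1)=(h,3)(h',3)$$

need at most two generators, and appending $(e,1)$ gives $(g,4)$ and $(g,2)$. If $g\in E$, then $(g,0)=(g,3)(e,1)(e,1)$. If $g\in F$, then $(g,0)$ is the product of the three generators along a path of $H$.

*If $S\cap T\neq\emptyset$, every walk in $G$ of length at most 3 from $u_S$ to $k_T$ has the form*

$$u_S\to a_p\to b_p\to k_T,\qquad p\in S\cap T. \tag{1}$$

The second coordinates of the walk's generators sum to 0 modulo 5. So they are all 0, or they are $1,1,3$ in some order. The latter would put $u_S^{-1}k_T$ in $E$, which is false. Thus

$$u_S^{-1}k_T=(v_1^{-1}w_1)\cdots(v_r^{-1}w_r)$$

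for edges $v_i\to w_i$ of $H$, with $r\le3$. This relation has at most 8 letters, so it holds in the free group. Cancel $w_iv_{i+1}^{-1}$ wherever $w_i=v_{i+1}$. Each maximal run of edges forming a path leaves a factor $v^{-1}w$, and $v\ne w$ because $H$ is acyclic. The resulting word is reduced, so there is just one run, and it goes from $u_S$ to $k_T$. This proves (1). In particular, the diameter is exactly 3.

*The middle messages determine all the values at the $u_S$.* Give $u_S$ the value $x_S$ and all other vertices of $G$ the value 0. Let $m_p$ be the message on $a_p\to b_p$ on step 2. It depends only on the values at $a_p$ and its in-neighbors, hence only on the $x_S$ with $p\in S$. We first show that $(m_1,\dots,m_t)$ determines

$$\sigma_T=\sum_{S\cap T\ne\emptyset}x_S$$

for every $T$.

Take two inputs with the same $(m_1,\dots,m_t)$. In both, replace $x_S$ by 0 whenever $S\cap T=\emptyset$. This preserves $\sigma_T$ and every $m_p$ with $p\in T$, and $\sigma_T$ is now the global sum. Suppose $k_T$ receives different messages in the two resulting runs. A vertex can send different messages only if its value differs or it received different messages on an earlier step. Tracing backwards gives a walk to $k_T$ from some $u_S$ with $S\cap T\ne\emptyset$, whose edges carry differing messages on strictly increasing steps. By (1), some $m_p$ with $p\in T$ differs, a contradiction. So $k_T$ gives the same answer in both runs, and the two values of $\sigma_T$ agree.

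With $\sigma_\emptyset=0$, we have $\sum_{S\subseteq U}x_S=\sigma_P-\sigma_{P\setminus U}$ for every nonempty $U\subseteq P$. By induction on $|U|$, these sums determine every $x_U$. Thus $t$ messages determine $2^t-1$ arbitrary values, and $2^{tB}\ge M^{2^t-1}$. ∎

**Corollary 4.** *For every fixed constant $C$ in the limit on message length, some directed Cayley graph of diameter 3 is not sum optimal.*

**Proof.** Choose $t$ with $(2^t-1)/t>2C$, and take $M=n$ in Theorem 3. Three steps would require $B>2C\log_2 n=C\log_2(nM)$. ∎

**Remark.** With the limit on message length read as above, Corollary 4 disproves the conjecture of [1] in its stated setting of directed graphs. The constant must be independent of the graph, since $C=n$ would let one message hold all the values. Our generating sets are not closed under inverses, so the undirected case of the conjecture is not settled here.
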